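# Optimal inference on the mixing distribution of high-dimensional Gaussian scale mixtures in the critical regime

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H12, 62B15; secondary 62H15, 60B20

**Keywords:** Deconvolution; Efficiency bound; Gaussian scale mixture; High-dimensional data; Normality test

## Abstract

We study the mixing distribution of a centered $p$-dimensional Gaussian scale mixture with unknown shape matrix, when $p$ is proportional to the sample size. The mixing variable lies within $O(p^{-1/2})$ of its mean, which is the regime where the components overlap. The shape matrix has bounded norm and a limiting spectral distribution with no atom at zero. We prove that, locally around every such mixing distribution, the invariant likelihood ratios have the same limits as in a univariate Gaussian deconvolution model. Not knowing the shape has the same effect as reducing the dimension from $p$ to $\kappa p$, for an explicit constant $\kappa$. Leave-one-out quadratic forms, which need no knowledge of the shape, come arbitrarily close to the resulting bounds. As applications, we obtain the sharp local power envelope for testing normality against scale mixtures and, for mixing distributions with infinite support, the efficiency bound for their moments.

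## 1. Introduction

Elliptical distributions are a standard way of bringing nonlinear dependence into high-dimensional covariance analysis, and Gaussian scale mixtures are their most widely used members. Such a population has the form

$$\mathbf x=\sqrt{vt}\,\boldsymbol\Sigma^{1/2}\mathbf z, \tag{1}$$

where $\mathbf z\sim N_p(\mathbf 0,\mathbf I_p)$, the mixing variable $t>0$ has mean one and is independent of $\mathbf z$, $v>0$ is an overall scale, and $\boldsymbol\Sigma$ is a shape matrix with trace $p$. When $p$ is proportional to the sample size $n$, the law of $t$ changes both the limit and the fluctuations of the sample spectrum [4,8,13,27]. Zhang, Hu and Li [27] proved a central limit theorem (CLT) for linear spectral statistics under nondegenerate mixing. They used it to build confidence intervals for the mixing parameters with $\boldsymbol\Sigma$ unknown. Their work leads to the question addressed here: how much information about the mixing distribution does the sample contain, and which statistics extract it?

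If the law of $t$ is fixed and $\|\boldsymbol\Sigma\|$ is bounded, then $\|\mathbf x\|^2/p$ reveals $vt$ with vanishing error. The components overlap only in the *critical regime*

$$t=1+\delta s,\qquad \delta\triangleq\sqrt{2/p}, \tag{2}$$

with $s$ of order one. This is the scale of radial fluctuation treated by Hu, Li, Liu and Zhou [8]. Their CLT shows that a change in the law of $s$ moves a linear spectral statistic only by an amount comparable to its own fluctuation.

If $\boldsymbol\Sigma$ were known, the distances $\mathbf x^\top\boldsymbol\Sigma^{-1}\mathbf x$ would reduce the problem to observing $s$ in standard Gaussian noise. However, an unstructured $\boldsymbol\Sigma$ cannot be estimated consistently in this regime. Classical procedures based on sample Mahalanobis distances [15] are undefined for $p>n$. High-dimensional procedures use Euclidean norms instead [1,26], or estimate $\boldsymbol\Sigma$ under structural assumptions [2]. Power envelopes in proportional dimension are known for testing that a covariance matrix is spherical [7,17]. We know of no corresponding bound for the mixing distribution when the shape is a nuisance parameter.

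In this paper, we show that the problem is locally equivalent to observing $s+N(0,1/\kappa)$ up to an unknown location. The constant $\kappa\in(0,1]$ is an explicit functional of the Marčenko–Pastur law. The result holds around every law of $s$ with bounded support, whether continuous, discrete or degenerate. It also gives the limiting posterior distribution of each latent scale. We then construct pseudo-observations whose noise level approaches $1/\kappa$, and calibrate them at the $\sqrt n$ scale without knowing $\boldsymbol\Sigma$. They can improve on Euclidean norms by an arbitrarily large factor.

The likelihood is an integral over both the eigenvectors of $\boldsymbol\Sigma$ and the $n$ latent scales. We do not evaluate it. Following Le Cam and Yang [10], we write the likelihood ratio as a conditional expectation. We then average alternately over the eigenvectors and over the scales. In the limit each average is an orthogonal projection, and von Neumann's theorem [25] identifies the outcome. The reduction to a scalar channel is analogous to the decoupling principle for linear models [5].

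Section 2 states the assumptions and the main results. Section 3 applies them to normality testing and interval estimation. Section 4 contains the proofs, and two supporting lemmas are proved in the Appendix.

## 2. Limit experiment for the mixing distribution of a Gaussian scale mixture

### 2.1. Preliminary

Consider $n$ observations from $N_p(\mathbf 0,\boldsymbol\Sigma)$. Suppose that $p/n\to c$ and that the empirical spectral distribution (ESD) of $\boldsymbol\Sigma$ converges to $H$. Then the ESD of the sample covariance matrix converges almost surely to a law $F^{c,H}$, whose Stieltjes transform solves $m=\int\{x(1-c-czm)-z\}^{-1}dH(x)$ [19]. If $H(\{0\})=0$, this law has mass $(1-1/c)_+$ at zero and a continuous density $\rho$ on $(0,\infty)$ [20]. Define

$$\kappa\triangleq\kappa_0(c)+\frac{4\pi^2c^2}{3}\int_0^\infty x^2\rho^3(x)\,dx,\qquad \kappa_0(c)\triangleq\begin{cases}1-c+c^2/3,&c\le1,\\ 1/(3c),&c>1.\end{cases} \tag{3}$$

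The integral is a multiplicative version of Voiculescu's free Fisher information [24].

For a compactly supported law $G$, the *scalar model* with precision $\kappa$ is

$$y=s+\varepsilon,\qquad s\sim G,\quad \varepsilon\sim N(0,1/\kappa), \tag{4}$$

with $s$ and $\varepsilon$ independent. We write $\phi_\kappa$ and $f_\kappa$ for the densities of $\varepsilon$ and $y$.

A function is *admissible* if it is smooth and each of its derivatives, including the function itself, is bounded by a polynomial. A sequence $\varphi_n\to\varphi$ is admissible if these bounds are uniform in $n$ and all derivatives converge pointwise. For an $n\times n$ matrix, $\overline{\mathrm{tr}}\,\mathbf A\triangleq n^{-1}\mathrm{tr}\,\mathbf A$.

### 2.2. Main results

Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ have independent columns from (1)–(2), with latent variables $s_1,\dots,s_n$. We use the following assumptions.

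**A1** As $n\to\infty$, $c_n=p/n\to c\in(0,\infty)$.

**A2** $\boldsymbol\Sigma$ is positive definite, $\mathrm{tr}\,\boldsymbol\Sigma=p$, and $\sup_p\|\boldsymbol\Sigma\|<\infty$.

**A3** The ESD of $\boldsymbol\Sigma$ has a weak limit $H$ with $H(\{0\})=0$.

**A4** The law $G_n$ of $s_1$ has mean zero, is supported in a fixed interval $[-L,L]$, and has a weak limit $G$.

**A5** The local alternative $G_n'$ has mean zero and support in $[-L,L]$. For some $K$ and $m$, and every smooth $u$, the quantity $\sqrt n\int u\,d(G_n'-G_n)$ is bounded in absolute value by $K\|u\|_{C^m[-L,L]}$ and converges to a limit $\dot G(u)$.

Assumption A4 allows $G_n$ to be the point mass at zero, which gives a Gaussian population. Assumption A5 covers changes of order $n^{-1/2}$ in the weights, atoms or density of $G_n$. It also covers the splitting of an atom at distance $n^{-1/4}$. In the scalar model with unknown location, such an alternative has efficient score

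$$g^*\triangleq\bar g-\frac{\mathbb E(\bar g\,f_\kappa'/f_\kappa)}{\mathbb E(f_\kappa'/f_\kappa)^2}\,\frac{f_\kappa'}{f_\kappa},\qquad \bar g(y)\triangleq\frac{\dot G(\phi_\kappa(y-\cdot))}{f_\kappa(y)}. \tag{5}$$

The problem is invariant under rescaling of $\mathbf X$ and under orthogonal transformations of $\mathbb R^p$. Let $\mathbf W\triangleq\mathbf X^\top\mathbf X/p$. A maximal invariant is $\mathbf W/\mathrm{tr}\,\mathbf W$, and we denote its $\sigma$-field by $\mathcal W$.

**Theorem 1.** *Suppose that Assumptions A1–A4 hold, and let $(s,y)$ follow (4) with $\kappa$ given by (3).*

(i) *Let $G_{n,1}',\dots,G_{n,k}'$ satisfy A5, with efficient scores $g_1^*,\dots,g_k^*$. Let $\Lambda_{n,a}$ be the likelihood ratio of $\mathbf W/\mathrm{tr}\,\mathbf W$ for $G_{n,a}'$ against $G_n$. Then, under $G_n$,*

$$(\log\Lambda_{n,a})_{a\le k}\xrightarrow{D}N_k\big(-\tfrac12(I_{aa})_{a\le k},\,(I_{ab})\big),\qquad I_{ab}=\mathbb E\,g_a^*(y)g_b^*(y).$$

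(ii) *For every smooth $u:\mathbb R\to\mathbb R^k$,*

$$\big(s_1,\ \mathbb E\{u(s_1)\mid\mathcal W\}\big)\xrightarrow{D}\big(s,\ \mathbb E\{u(s)\mid y\}\big).$$

**Remark 1.** By the Hunt–Stein argument, Theorem 1 also limits procedures that are not invariant. Let $\mathcal O(\boldsymbol\Sigma)$ be the set of pairs $(v,\mathbf O\boldsymbol\Sigma\mathbf O^\top)$ with $v>0$ and $\mathbf O$ orthogonal. Draw $\mathbf O$ from the Haar measure and $\log v$ uniformly from $[-A,A]$. For fixed $n$, as $A\to\infty$, the conditional law of $\mathbf X$ given $\mathcal W$ becomes free of the mixing distribution in total variation. For bounded losses and finitely many mixing distributions, the averaged risks of any procedure are thus approached by those of randomized invariant procedures. Lower bounds derived from Theorem 1 therefore apply to the maximal risk over $\mathcal O(\boldsymbol\Sigma)$, even if the eigenvalues of $\boldsymbol\Sigma$ are known.

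**Remark 2.** A known shape corresponds to precision one in (4), so $\kappa p$ is an effective dimension. We have $\kappa_0(c)<\kappa\le1$, with $\kappa=1$ exactly when $H$ is a point mass (Lemma 3). For example, suppose that $s=\pm\theta$ with equal probabilities. By (ii), the smallest limiting error of an invariant classifier of the observations is $\Phi(-\theta\sqrt\kappa)$, where $\Phi$ is the standard normal distribution function.

We next construct statistics that approach these bounds. For a unit vector $\mathbf q\in\mathbb R^n$, let $b_k(\mathbf q)\triangleq\mathbf q^\top\mathbf W\{(\mathbf I-\mathbf q\mathbf q^\top)\mathbf W\}^{k-1}\mathbf q$. At a coordinate vector this is a leave-one-out quadratic form,

$$b_k(\mathbf e_j)=p^{-k}\,\mathbf x_j^\top\Big(\sum_{l\ne j}\mathbf x_l\mathbf x_l^\top\Big)^{k-1}\mathbf x_j. \tag{6}$$

Define polynomials $\beta_k$ in $m_1,\dots,m_k$ by the recursion $m_k=\sum_{i=1}^k\beta_im_{k-i}$, with $m_0=1$. These are the Boolean cumulants [21]. Inserting $\mathbf I=\mathbf q\mathbf q^\top+(\mathbf I-\mathbf q\mathbf q^\top)$ between the factors of $\mathbf W^k$ shows that $b_k(\mathbf q)=\beta_k(\mathbf q^\top\mathbf W\mathbf q,\dots,\mathbf q^\top\mathbf W^k\mathbf q)$.

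Fix a degree $d\ge1$. Let $\boldsymbol\beta=(\beta_k)_{k\le d}$, let $\mathbf J$ be its Jacobian matrix, which is unit triangular, and put

$$\gamma_k\triangleq\sum_{i=1}^km_im_{k-i},\qquad C_{ik}\triangleq c_n(m_{i+k}-m_im_k),\qquad i,k\le d. \tag{7}$$

Evaluating these quantities at $m_k=\overline{\mathrm{tr}}\,\mathbf W^k$, define

$$\hat\kappa_d\triangleq\boldsymbol\gamma^\top\mathbf C^{-1}\boldsymbol\gamma,\qquad \hat{\mathbf w}\triangleq\hat\kappa_d^{-1}(\mathbf J^\top)^{-1}\mathbf C^{-1}\boldsymbol\gamma,\qquad \hat t(\mathbf q)\triangleq\sum_{k=1}^d\hat w_kb_k(\mathbf q). \tag{8}$$

The pseudo-observations are

$$\hat y_j\triangleq\delta^{-1}\Big\{\hat t(\mathbf e_j)-\frac1n\sum_{l=1}^n\hat t(\mathbf e_l)\Big\}.$$

Their noise is calibrated by evaluating the same statistic at a random direction. Let $\mathbb E^*$ denote expectation, given the data, over a uniform unit vector $\mathbf q$. For a law $F$, put

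$$\varepsilon^*\triangleq\delta^{-1}\{\hat t(\mathbf q)-\mathbb E^*\hat t(\mathbf q)\},\qquad \hat\mu(\varphi,F)\triangleq\int\mathbb E^*\varphi\big(s\,\hat t(\mathbf q)+\varepsilon^*\big)\,dF(s). \tag{9}$$

By homogeneity, $\hat\kappa_d$, $\hat y_j$ and $\hat\mu$ are $\mathcal W$-measurable.

**Theorem 2.** *Suppose that Assumptions A1–A4 hold and that $d$ is fixed.*

(i) *$\hat\kappa_d$ converges in probability to a constant $\kappa_d$ depending only on $(c,H)$. Moreover, $\kappa_1=1/\int x^2dH(x)$, and $\kappa_d\uparrow\kappa$ as $d\to\infty$.*

(ii) *Let $(s,\varepsilon,y)$ follow (4) with precision $\kappa_d$. Then $(s_1,\hat y_1)\xrightarrow{D}(s,y)$. For every admissible $\varphi$,*

$$\frac1{\sqrt n}\sum_{j=1}^n\{\varphi(\hat y_j)-\hat\mu(\varphi,G_n)\}\xrightarrow{D}N\big(0,\ \mathrm{Var}\{\varphi(y)-y\,\mathbb E\varphi'(y)\}\big).$$

(iii) *Under A5, $\sqrt n\{\hat\mu(\varphi,G_n')-\hat\mu(\varphi,G_n)\}\to\dot G(\mathbb E\varphi(\cdot+\varepsilon))$ in probability, under both $G_n$ and $G_n'$.*

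**Remark 3.** Part (ii) also applies under $G_n'$. A test based on $\varphi(\hat y_j)$ thus has the same local power as its scalar counterpart with precision $\kappa_d$. Taking $\varphi$ close to $g^*$ in $L^2$ and $d$ large brings this power arbitrarily close to the envelope given by Theorem 1. The choice $d=1$ uses only Euclidean norms. We obtain no rate for $\kappa-\kappa_d$ and no rule for letting $d$ grow with $n$.

## 3. Applications

### 3.1. Application to testing normality against scale mixtures

Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and estimate the variance of $s$ by

$$\tilde\tau\triangleq\frac1n\sum_{j=1}^n\hat y_j^2-\frac1{\hat\kappa_d}.$$

**Theorem 3.** *Suppose that Assumptions A1–A3 hold. Let $G_n'$ have mean zero and support in $[-L,L]$, with $\sqrt n\int s^2dG_n'\to h<\infty$ and $\sqrt n\int|s|^3dG_n'\to0$.*

(i) *Consider any tests of normality with asymptotic level $\alpha$ uniformly over $\mathcal O(\boldsymbol\Sigma)$. Their smallest power over $\mathcal O(\boldsymbol\Sigma)$ against $G_n'$ has upper limit at most $\Phi(\kappa h/\sqrt2-z_\alpha)$.*

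(ii) *The test that rejects when $\sqrt{n/2}\,\hat\kappa_d\tilde\tau>z_\alpha$ has limiting level $\alpha$ and limiting power $\Phi(\kappa_dh/\sqrt2-z_\alpha)$.*

These alternatives have $\mathrm{Var}(t)\sim2h/(p\sqrt n)$. As an example, let $c=1/2$, and let $H$ put masses $0.9$ and $0.1$ at $1/9$ and $9$. Then $\kappa_1\approx0.123$, whereas $\kappa>7/12$. For $h=6$ and $\alpha=0.05$, the test based on norms has limiting power $0.13$. For large $d$, the limiting power exceeds $0.79$.

### 3.2. Application to interval estimation of the moments

Let $\tau_k(F)=\int s^kdF(s)$. By (9),

$$\hat\mu(y^k,F)=\sum_{i=0}^k\binom ki\tau_i(F)\,\mathbb E^*\{\hat t(\mathbf q)^i(\varepsilon^*)^{k-i}\}.$$

Set $\hat\tau_0=1$ and $\hat\tau_1=0$. Define $\hat\tau_2,\hat\tau_3,\dots$ by equating these expressions to $n^{-1}\sum_j\hat y_j^k$. In the scalar model, let $\mathrm{He}_k$ be the polynomial with $\mathbb E\,\mathrm{He}_k(x+\varepsilon)=x^k$ for all $x$, and put

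$$\sigma_k^2(\kappa)\triangleq\mathrm{Var}\{\mathrm{He}_k(y)-k\tau_{k-1}(G)\,y\}.$$

In particular, $\sigma_2^2(\kappa)=\mathrm{Var}(s^2)+4\tau_2(G)/\kappa+2/\kappa^2$.

**Theorem 4.** *Suppose that Assumptions A1–A4 hold, and let $k\ge2$.*

(i) *$\sqrt n\{\hat\tau_k-\tau_k(G_n)\}\xrightarrow{D}N(0,\sigma_k^2(\kappa_d))$, and $\tilde\tau=\hat\tau_2+o_P(n^{-1/2})$.*

(ii) *Suppose that $G$ has infinite support. For bounded $u$ with $\int u\,dG=\int su\,dG=0$, let $dG_{n,u}=(1+u/\sqrt n)\,dG$. For any estimators $T_n$ and any bounded continuous loss $\ell(x)\ge0$ that is a nondecreasing function of $|x|$,*

$$\sup_U\liminf_{n\to\infty}\max_{u\in U}\sup_{\mathcal O(\boldsymbol\Sigma)}\mathbb E_{G_{n,u}}\ell\big(\sqrt n\{T_n-\tau_k(G_{n,u})\}\big)\ge\mathbb E\,\ell\big(N(0,\sigma_k^2(\kappa))\big),$$

*where $U$ ranges over the finite sets of such functions.*

The variance $\sigma_k^2(\kappa_d)$ is a polynomial in $1/\kappa_d$ and the moments of $G$. Its plug-in estimate $\hat\sigma_k^2$ is therefore consistent, and $\hat\tau_k\pm z_{\alpha/2}\hat\sigma_k/\sqrt n$ has asymptotic coverage $1-\alpha$. As $d$ grows, its asymptotic length approaches the value corresponding to the bound in (ii). The case $k=2$ estimates the radial parameter in the CLT of [8], which equals $2+2\tau_2(G)$ under (2).

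## 4. Technical details

In this section, we first state a joint CLT for the latent scales, the true radii and the pseudo-observations. We deduce Theorem 1 from it, and then prove the CLT and the remaining theorems. The letter $K$ denotes a constant that may change from line to line.

By invariance we take $v=1$. Write $\mathbf X=\boldsymbol\Sigma^{1/2}\mathbf Z\mathbf T^{1/2}$, where $\mathbf Z$ has independent standard Gaussian entries and $\mathbf T=\mathrm{diag}(t_j)$. Put

$$\mathbf W_0=\mathbf Z^\top\boldsymbol\Sigma\mathbf Z/p,\qquad \mathbf M=\mathbf Z^\top\mathbf Z/p,\qquad r_j=\delta^{-1}(\mathbf x_j^\top\boldsymbol\Sigma^{-1}\mathbf x_j/p-1)=\delta^{-1}(t_jM_{jj}-1).$$

Let $\mathcal F$ be generated by $s_1,\dots,s_n$ and $\mathbf W_0/\mathrm{tr}\,\mathbf W_0$. Both $\mathcal F$ and $\sigma(\mathbf X)$ contain $\mathcal W$. Let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $\mathcal F$, and define $\mathbf M'$ and $r_j'$ from it. The two copies give the same $\hat y_j$.

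To describe the limit, let $s\sim G$ be independent of a centered Gaussian vector $(\zeta,\zeta',\varepsilon)$ with

$$\mathbb E\zeta^2=\mathbb E\zeta'^2=\mathbb E\zeta\varepsilon=\mathbb E\zeta'\varepsilon=1,\qquad \mathbb E\zeta\zeta'=\kappa,\qquad \mathbb E\varepsilon^2=1/\kappa_d. \tag{10}$$

Here $\kappa_d$ is the constant in Lemma 3. Put $r=s+\zeta$, $r'=s+\zeta'$ and $y=s+\varepsilon$. For a function $\varphi(s,r,y)$, let $\varphi^\circ=\varphi-(\mathbb E\,\partial_y\varphi)\,y$.

**Lemma 1.** *Suppose that Assumptions A1–A4 hold, $d$ is fixed, and $\varphi_n\to\varphi$ is admissible.*

(i) *$(s_1,r_1,r_1',\hat y_1)\xrightarrow{D}(s,r,r',y)$, and $n^{-1}\sum_j\varphi_n(s_j,r_j,\hat y_j)\to\mathbb E\varphi$ in probability.*

(ii) *There are constants $a_n$ such that*

$$\mathbb G_n\varphi_n\triangleq n^{-1/2}\sum_j\varphi_n(s_j,r_j,\hat y_j)-a_n,\qquad \mathbb G_n'\varphi_n\triangleq n^{-1/2}\sum_j\varphi_n(s_j,r_j',\hat y_j)-a_n$$

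*have centered, jointly Gaussian limits $\mathbb G\varphi$ and $\mathbb G'\varphi$. The convergence is joint over finitely many admissible sequences. We have $\mathrm{Cov}(\mathbb G\varphi,\mathbb G\psi)=\mathrm{Cov}(\varphi^\circ,\psi^\circ)$ and, with $b=\mathbb E\,\partial_r\varphi$,*

$$\mathrm{Cov}(\mathbb G\varphi,\mathbb G'\varphi)=\mathrm{Cov}\{\varphi^\circ(s,r,y)-b\zeta,\ \varphi^\circ(s,r',y)-b\zeta'\}. \tag{11}$$

The constants $a_n$ are determined up to $o(1)$, so $\mathbb G_n$ is linear up to $o(1)$.

**Proof of Theorem 1.** We will use Lemma 1 for only countably many sequences of functions, none of which depends on $d$. Its limits are continuous in $\kappa_d$, and $\kappa_d\to\kappa$ by Lemma 3. We may therefore let $d=d_n\to\infty$ so slowly that all these conclusions hold with $\kappa_d$ replaced by $\kappa$.

Then (10) has three consequences. First, $\mathbb E(\zeta\mid\varepsilon)=\kappa\varepsilon$. Second, $\zeta$ and $\zeta'$ are independent given $\varepsilon$. Third, $y-r$ is independent of $(s,r)$. On the centered functions in $L^2(s,r,y)$, with norm $\|\cdot\|$, define the orthogonal projections

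$$\Pi_1\varphi=\mathbb E(\varphi\mid s,y)-\kappa\,\mathbb E(\varphi\varepsilon)\,\varepsilon,\qquad \Pi_2\varphi=\mathbb E(\varphi\mid r,y).$$

Let $\mathcal D$ be the class of centered admissible functions with $\mathbb E\,\partial_y\varphi=0$. The two conditional expectations are a Gaussian integral and an integral against an exponential tilt of $G$, so they preserve admissibility. Moreover, $\mathbb E\,\partial_y\Pi_1\varphi=\kappa\,\mathbb E(\varepsilon\,\Pi_1\varphi)=0$ and $\mathbb E\,\partial_y\Pi_2\varphi=\mathbb E\,\partial_y\varphi$. Hence both projections map $\mathcal D$ into itself.

*Step 1: The two averages.* We claim that, for $\varphi\in\mathcal D$ and $\theta\in\mathbb R$,

$$\mathbb E(e^{\mathrm i\theta\mathbb G_n\varphi}\mid\mathcal F_a)=\exp\big(\mathrm i\theta\,\mathbb G_n\Pi_a\varphi-\theta^2\|\varphi-\Pi_a\varphi\|^2/2\big)+o_P(1),\qquad a\in\{1,2\}, \tag{12}$$

where $\mathcal F_1=\mathcal F$ and $\mathcal F_2=\sigma(\mathbf X)$. Note that $\mathbb G_n\Pi_a\varphi$ is $\mathcal F_a$-measurable.

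For $a=1$, put $\psi=\varphi-\Pi_1\varphi$ and $b=\mathbb E\,\partial_r\psi=\mathbb E\,\partial_r\varphi$. Gaussian integration by parts gives $\mathbb E(\varphi\varepsilon)=b$. Hence $\mathbb E(\psi-b\zeta\mid s,y)=0$, and the covariance (11) vanishes for $\psi$. Thus $\mathbb G_n\psi$ and $\mathbb G_n'\psi$ are asymptotically independent. They are also independent and identically distributed given $\mathcal F$. It follows that the variance of $\mathbb E(e^{\mathrm i\theta\mathbb G_n\psi}\mid\mathcal F)$ tends to zero, which proves (12).

For $a=2$, the $s_j$ are independent given $\mathbf X$, with laws proportional to $k_n(r_j,s)\,G_n(ds)$, where

$$k_n(r,s)=\exp\Big[\frac{rs}{1+\delta s}-\frac1{\delta^2}\Big\{\log(1+\delta s)-\frac{\delta s}{1+\delta s}\Big\}\Big]\longrightarrow e^{rs-s^2/2}. \tag{13}$$

Let $\bar\varphi_n(r,y)$ be the average of $\varphi(\cdot,r,y)$ under this law. Since $s$ is bounded, $\bar\varphi_n\to\Pi_2\varphi$ is admissible. By Lyapunov's theorem and Lemma 1(i), the conditional law of $n^{-1/2}\sum_j(\varphi-\bar\varphi_n)(s_j,r_j,\hat y_j)$ given $\mathbf X$ tends to $N(0,\|\varphi-\Pi_2\varphi\|^2)$. This limit is centered, so the sum equals $\mathbb G_n\varphi-\mathbb G_n\bar\varphi_n+o(1)$. Finally, $\mathbb G_n(\bar\varphi_n-\Pi_2\varphi)=o_P(1)$ by Lemma 1(ii). This proves (12).

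*Step 2: Iteration.* Let $\varphi_0\in\mathcal D$ and $\varphi_k=(\Pi_2\Pi_1)^k\varphi_0$. By (12), the tower property and Pythagoras' theorem,

$$\mathbb E(e^{\mathrm i\theta\mathbb G_n\varphi_0}\mid\mathcal W)=e^{-\theta^2(\|\varphi_0\|^2-\|\varphi_k\|^2)/2}\,\mathbb E(e^{\mathrm i\theta\mathbb G_n\varphi_k}\mid\mathcal W)+o_P(1).$$

Von Neumann's theorem [25] states that $(\Pi_2\Pi_1)^k$ converges strongly to the projection $\Pi$ onto the intersection of the two ranges.

If $\kappa<1$, the law of $(s,r,y)$ is equivalent to the product of $G$ and Lebesgue measure on $\mathbb R^2$. A function of $(s,y)$ that is also a function of $(r,y)$ is then a function of $y$ alone. The same holds if $\kappa=1$, because then $r=y$. The intersection is therefore

$$\mathcal K=\{\psi(y):\ \mathbb E\psi=\mathbb E(\psi\varepsilon)=0\}.$$

Since $\kappa\,\mathbb E(\varepsilon\mid y)=-f_\kappa'/f_\kappa$, the function $\Pi\varphi_0$ is $\mathbb E(\varphi_0\mid y)$ minus its projection on $f_\kappa'/f_\kappa$. It belongs to $\mathcal D$, and $\mathbb G_n\Pi\varphi_0$ is $\mathcal W$-measurable. The limiting variance of $\mathbb G_n(\varphi_k-\Pi\varphi_0)$ tends to zero as $k\to\infty$. We conclude that, in probability,

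$$\text{the law of }\ \mathbb G_n\varphi_0-\mathbb G_n\Pi\varphi_0\ \text{ given }\mathcal W\text{ tends to }N(0,\|\varphi_0\|^2-\|\Pi\varphi_0\|^2). \tag{14}$$

*Step 3: Likelihood ratios.* The likelihood ratio of $\mathbf X$ for $G_n'$ against $G_n$ is $L_n=\prod_j\{1+g_n(r_j)/\sqrt n\}$, where

$$g_n(r)=\sqrt n\int k_n(r,s)\,d(G_n'-G_n)(s)\Big/\int k_n(r,s)\,dG_n(s),$$

and $\Lambda_n=\mathbb E(L_n\mid\mathcal W)$. By A5 and (13), $|g_n(r)|\le Ke^{K|r|}$, and $g_n$ converges locally uniformly to $g(r)=\dot G(\phi_1(r-\cdot))/f_1(r)$. Every exponential moment of $r_1$ is bounded for large $n$. Since $\mathbb E\{g(r)\mid y\}=\bar g(y)$, we have $\Pi g=g^*$.

Choose $\varphi_0(r)$ centered, smooth, constant outside a compact set, and close to $g$ in $L^2$. Let $L_n^0=\prod_j[1+\{\varphi_0(r_j)-\mathbb E\varphi_0(r_1)\}/\sqrt n]$. Subadditivity of the squared Hellinger distance gives

$$\limsup_n\mathbb E|L_n-L_n^0|\le K\|g-\varphi_0\|. \tag{15}$$

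Also, $\log L_n^0=\mathbb G_n\varphi_0-\|\varphi_0\|^2/2+o_P(1)$, and $\mathbb E(L_n^0)^2$ is bounded. Truncating $L_n^0$ and applying (14), we obtain

$$\mathbb E(L_n^0\mid\mathcal W)=\exp\big(\mathbb G_n\Pi\varphi_0-\|\Pi\varphi_0\|^2/2\big)+o_P(1).$$

Apply this to each of the $k$ alternatives and use the joint convergence in Lemma 1. Letting $\varphi_0\to g$ in (15) proves (i).

*Step 4: A single scale.* Let $\varphi$ be bounded and admissible, and put $\psi=\varphi-\mathbb E(\varphi\mid s,y)$. By Lemma 1(i),

$$\mathbb E\big[\mathbb E\{\psi(s_1,r_1,\hat y_1)\mid\mathcal F\}\big]^2=\mathbb E\,\psi(s_1,r_1,\hat y_1)\psi(s_1,r_1',\hat y_1)\to0.$$

So conditioning on $\mathcal F$ acts as $\mathbb E(\cdot\mid s,y)$, up to $o_P(1)$. By (13), conditioning on $\mathbf X$ acts as $\mathbb E(\cdot\mid r,y)$. The alternating products of these projections converge to $\mathbb E(\cdot\mid y)$. As in Step 2, $\mathbb E\{u(s_1)\mid\mathcal W\}=\bar u(\hat y_1)+o_P(1)$, where $\bar u(y)=\mathbb E\{u(s)\mid y\}$. This proves (ii). □

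**Proof of Lemma 1.** We use the notation $[\mathbf A]_j$ and $\langle\mathbf A,\mathbf B\rangle$ of the Appendix.

*Step 1: Rotation invariance.* The law of $(\mathbf Z,\mathbf Z')$ is invariant under right multiplication by an orthogonal matrix. We may thus realize $(\mathbf W_0,\mathbf M,\mathbf M')$ by conjugating a random triple with an independent Haar matrix $\mathbf Q$. With probability tending to one, the norms of the triple are at most $K$. We apply Lemma 2 conditionally on the triple, passing to almost surely convergent subsequences where needed.

By A2 and the Gaussian Poincaré inequality, the trace of any fixed word in $\mathbf W_0$ and $\mathbf M$ has bounded variance. Its normalized trace is therefore deterministic up to $O_P(1/n)$. The same holds with $\mathbf M'$ in place of $\mathbf M$, because the two copies of $\mathbf W_0$ differ by a scalar factor $1+O_P(1/n)$. Since the $s_j$ are bounded and centered, an expansion in $\delta$ also gives

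$$\overline{\mathrm{tr}}\,\mathbf W^k=\overline{\mathrm{tr}}\,\mathbf W_0^k+O_P(1/n). \tag{16}$$

Let $\mathbf m_n=(\mathbb E\,\overline{\mathrm{tr}}\,\mathbf W_0^k)_{k\le d}$, and let $\mathbf w_n$ be the weights (8) computed from the expected moments of $\mathbf W_0$. The recursion defining $\boldsymbol\beta$ reads $\sum_{k\ge0}m_kz^k=(1-\sum_{k\ge1}\beta_kz^k)^{-1}$. Differentiating it along $\boldsymbol\beta\mapsto(1+\epsilon)\boldsymbol\beta$ gives $\mathbf J\boldsymbol\gamma=\boldsymbol\beta$. Hence $\mathbf w_n^\top\boldsymbol\beta(\mathbf m_n)=1$. Define

$$e_n(\mathbf a)=\delta^{-1}\{\mathbf w_n^\top\boldsymbol\beta(\mathbf m_n+\delta\mathbf a)-1\},\qquad \mathbf a_j=([\mathbf W_0^k]_j)_{k\le d},\qquad \varepsilon_j=e_n(\mathbf a_j),$$

and $\zeta_j=[\mathbf M]_j$, $\zeta_j'=[\mathbf M']_j$. The polynomial $e_n$ converges to the linear form $\boldsymbol\gamma^\top\mathbf C^{-1}\mathbf a/\kappa_d$. By Lemmas 2(i) and 3, $(\zeta_j,\zeta_j',\varepsilon_j)$ has the Gaussian limit (10).

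*Step 2: Expansion of $\hat y_j$.* Write $O_*(n^{-a})$ for a term whose maximum over its indices is $O_P(n^{-a+\epsilon})$ for every $\epsilon>0$. In this step $\mathbf A,\mathbf B,\mathbf D$ denote powers of $\mathbf W_0$. By Lemma 2(i), the entries of $\mathbf A-(\overline{\mathrm{tr}}\,\mathbf A)\mathbf I$ are $O_*(n^{-1/2})$.

Let $\mathbf W^{(j)}$ be the matrix $\mathbf W$ with all $s_l$, $l\ne j$, set to zero. Expand $(\mathbf W^k)_{jj}=\{(\mathbf T\mathbf W_0)^k\}_{jj}$ in powers of $\delta$, and subtract the same expansion for $\mathbf W^{(j)}$. The coefficient of $\delta$ is a sum of terms $\sum_{l\ne j}s_lA_{jl}B_{lj}=O_*(n^{-1/2})$. The coefficient of $\delta^2$ is a sum of terms

$$\sum_{l\ne i}A_{jl}s_lB_{li}s_iD_{ij}+\sum_{l\ne j}s_l^2A_{jl}B_{ll}D_{lj}=\tau_2(G_n)\,\overline{\mathrm{tr}}\,\mathbf B\,\big(\overline{\mathrm{tr}}\,\mathbf A\mathbf D-\overline{\mathrm{tr}}\,\mathbf A\ \overline{\mathrm{tr}}\,\mathbf D\big)+O_*(n^{-1/2}).$$

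These estimates follow, given $\mathbf W_0$, from Hoeffding's inequality and the Hanson–Wright inequality [18]. Indeed, the coefficient matrix of the first sum has Frobenius norm at most $K\max_{l\ne i}|B_{li}|$. The leading term on the right does not depend on $j$. The higher powers contribute $O_P(\delta^3)$ uniformly in $j$.

By (6), $b_k(\mathbf e_j)$ computed from $\mathbf W^{(j)}$ is exactly $t_j$ times its value computed from $\mathbf W_0$. By (16), $\hat{\mathbf w}=\mathbf w_n+O_P(1/n)$. A Taylor expansion of $\boldsymbol\beta$ therefore gives

$$\hat t(\mathbf e_j)=t_j(1+\delta\varepsilon_j)+\delta\omega_j+\vartheta+O_*(n^{-3/2}),\qquad \omega_j=\sum_{l\ne j}s_lR_{jl}.$$

Here $\vartheta$ does not depend on $j$. Each $R_{jl}=O_*(1/n)$ is a linear combination of products $A_{jl}B_{jl}$ with convergent deterministic coefficients. Put $y_j^0=s_j+t_j\varepsilon_j$ and $r_j^0=s_j+t_j\zeta_j$. With bars denoting averages over $j$,

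$$\hat y_j=y_j^0-\bar y^0+\omega_j-\bar\omega+O_*(1/n),\qquad r_j=r_j^0+\xi/\sqrt n+O_*(1/n), \tag{17}$$

where $\xi=\sqrt n\,\delta^{-1}(\overline{\mathrm{tr}}\,\mathbf M-1)$. Since $\sum_j\mathbf a_j=\mathbf 0$, we have $\bar y^0=O_P(n^{-1/2})$. Part (i) now follows from Lemma 2(i).

*Step 3: The terms $\omega_j$ are negligible.* Put $u_j=\partial_y\varphi_n(s_j,r_j^0,y_j^0)-\mathbb E\,\partial_y\varphi$. We show that $\sum_ju_j(\omega_j-\bar\omega)=o_P(\sqrt n)$. Since $\sum_{j\ne l}|R_{jl}|\le K$, we have $\sum_j\omega_j=O_P(\sqrt n)$. Also $\bar u=o_P(1)$. It remains to treat $\sum_{j\ne l}u_js_lR_{jl}$.

Write $u_j=u_j^{(0)}+u_j^{(1)}$, where $u_j^{(0)}$ is the average of $u_j$ over $s_j$. Given the matrices, the terms $u_j^{(1)}s_lR_{jl}$ are uncorrelated for different unordered pairs $\{j,l\}$. Their sum is thus $O_*(1)$. The other part has conditional second moment

$$\tau_2(G_n)\sum_l\Big(\sum_{j\ne l}u_j^{(0)}R_{jl}\Big)^2.$$

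By exchangeability, the mean over $\mathbf Q$ of each square is $\mathbb E(u_2^{(0)}u_3^{(0)}n^2R_{21}R_{31})+o(1)$. This tends to zero by Lemma 2(i), because the four factors become independent and the first two become centered. The claim follows.

*Step 4: Conclusion.* By (17), Step 3 and Taylor's formula,

$$\frac1{\sqrt n}\sum_j\varphi_n(s_j,r_j,\hat y_j)=\frac1{\sqrt n}\sum_j\{\varphi_n(s_j,r_j^0,y_j^0)-(\mathbb E\,\partial_y\varphi)y_j^0\}+b\,\xi+o_P(1). \tag{18}$$

The same holds for the primed variables. The summand on the right is an admissible function of $(s_j,\zeta_j,\mathbf a_j)$ with limit $\varphi^\circ$. By Lemma 2(ii) and the Cramér–Wold device, the conditionally centered sums are asymptotically Gaussian given the triple. Their covariances are those of $\varphi^\circ-b\zeta$ and its primed version. By (19) and Step 1, their conditional means are deterministic up to $o_P(1)$.

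The variables $\xi$ and $\xi'$ are functions of the triple and are asymptotically standard normal. They are independent of each other, because $\|\mathbf Z\|_F$ is independent of $\mathbf Z/\|\mathbf Z\|_F$ and hence of $\mathcal F$. This gives (11). Since $\varphi^\circ-b\zeta$ is uncorrelated with $\zeta$, adding $b\xi$ restores the covariance of $\varphi^\circ$. The primed and unprimed sums have the same law, so the same constants center both. □

**Proof of Theorem 2.** Part (i) follows from (16) and Lemma 3. The first claim in (ii) is contained in Lemma 1(i). By (18), the CLT in (ii) holds with the centering

$$\mathbb E_0\varphi(y_1^0)-\mathbb E\varphi'(y)\,\mathbb E_0y_1^0,$$

where $\mathbb E_0$ averages over $\mathbf Q$ and $s_1$. We compare this with $\hat\mu(\varphi,G_n)$.

Put $\mathbf a^*=\delta^{-1}(\mathbf q^\top\mathbf W^k\mathbf q-\overline{\mathrm{tr}}\,\mathbf W^k)_{k\le d}$. Then $\hat t(\mathbf q)=1+\delta\hat e(\mathbf a^*)$, where $\hat e$ is a polynomial whose coefficients are within $O_P(1/n)$ of those of $e_n$. Moreover, $\mathbb E^*\hat e=O_P(\delta)$ and

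$$s\,\hat t(\mathbf q)+\varepsilon^*=s+(1+\delta s)\hat e(\mathbf a^*)-\mathbb E^*\hat e.$$

Up to $o_P(n^{-1/2})$, $\hat\mu(\varphi,G_n)$ is therefore the above centering with $\mathbf W$ in place of $\mathbf W_0$. By (16) and (19), this replacement changes it by $o_P(n^{-1/2})$. This proves (ii).

Finally, by Lemma 2(i), the function $s\mapsto\mathbb E^*\varphi(s\,\hat t(\mathbf q)+\varepsilon^*)$ converges in probability to $\mathbb E\varphi(s+\varepsilon)$ in $C^m[-L,L]$. Together with A5, this gives (iii). □

**Proof of Theorem 4.** The coefficients of the triangular system defining $\hat\tau_k$ converge to those of the scalar model. The inverse of the limiting system is given by the coefficients of the $\mathrm{He}_k$. Since $\mathbb E\,\mathrm{He}_k'(y)=k\tau_{k-1}(G)$, the CLT follows from Theorem 2(ii).

The linear part of $\hat e(\mathbf a^*)$ has variance $n/\{(n+2)\hat\kappa_d\}$. Its covariance with the quadratic part is $o_P(\delta)$, by Lemma 2(i). Hence $\mathbb E^*(\varepsilon^*)^2=1/\hat\kappa_d+o_P(n^{-1/2})$. Also $\mathbb E^*\hat t(\mathbf q)^2=1+O_P(1/n)$. This proves the claim about $\tilde\tau$.

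For (ii), the efficient score of $G_{n,u}$ is $\Pi u$. These scores are dense in $\mathcal K$. Indeed, if $\psi\in\mathcal K$ is orthogonal to all of them, then the entire function $x\mapsto\mathbb E\psi(x+\varepsilon)$ agrees with an affine function on the support of $G$. That support has an accumulation point, so the agreement holds everywhere. Thus $\psi$ is affine, and $\psi\in\mathcal K$ forces $\psi=0$.

The function $\psi_k=\mathrm{He}_k(y)-k\tau_{k-1}(G)y-\tau_k(G)$ lies in $\mathcal K$, and

$$\sqrt n\{\tau_k(G_{n,u})-\tau_k(G)\}=\mathbb E(\psi_k\,\Pi u).$$

By Theorem 1(i), the invariant experiments converge to the Gaussian shift indexed by these scores. The local asymptotic minimax theorem [23, Theorem 3.11.5] bounds the risk below by $\mathbb E\,\ell(N(0,\|\psi_k\|^2))$. Remark 1 extends the bound to all estimators. □

**Proof of Theorem 3.** Let $G_n$ be the point mass at zero. Then A5 holds with $\dot G(u)=hu''(0)/2$. Hence $g^*=h\kappa(\kappa y^2-1)/2$ and $\|g^*\|^2=h^2\kappa^2/2$. Part (i) follows from Theorem 1(i), the Neyman–Pearson lemma and Remark 1. Part (ii) follows from Theorem 4(i), applied under $G_n$ and under $G_n'$, with $\sigma_2^2=2/\kappa_d^2$. □

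## Appendix

This appendix proves the two lemmas used in Section 4. For $n\times n$ matrices, put

$$[\mathbf A]_j\triangleq\delta^{-1}(A_{jj}-\overline{\mathrm{tr}}\,\mathbf A),\qquad \langle\mathbf A,\mathbf B\rangle\triangleq c_n(\overline{\mathrm{tr}}\,\mathbf A\mathbf B-\overline{\mathrm{tr}}\,\mathbf A\ \overline{\mathrm{tr}}\,\mathbf B).$$

Gaussian limits for entries of randomly rotated matrices are studied in [16]. Our proof of the next lemma uses the generator form of Stein's method, as in [9,16].

**Lemma 2.** *Suppose that Assumptions A1 and A4 hold. Let $\mathbf B_a=\mathbf Q\mathbf B_a^0\mathbf Q^\top$, $a\le k$, where the $\mathbf B_a^0$ are deterministic, symmetric, traceless and of bounded norm. Let $\mathbf Q$ be Haar distributed and independent of $(s_j)$. Suppose that $\mathbf V_n=(\langle\mathbf B_a,\mathbf B_b\rangle)\to\mathbf V$. Put $\mathbf a_j=([\mathbf B_a]_j)_a$, $\mathbf b_{jl}=(\sqrt p\,(\mathbf B_a)_{jl})_a$, $\mathbf g_n\sim N(\mathbf 0,\mathbf V_n)$ and $\mathbf g\sim N(\mathbf 0,\mathbf V)$. Let $\varphi_n\to\varphi$ be admissible.*

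(i) *Any fixed collection of the $\mathbf a_j$ and $\mathbf b_{jl}$, $j<l$, converges with all moments to independent copies of $\mathbf g$. Consequently, averages over $j$, or over pairs $(j,l)$, of admissible functions of these vectors and of $s_j,s_l$ converge in $L^2$ to their limiting means.*

(ii) *$n^{-1/2}\sum_j\{\varphi_n(s_j,\mathbf a_j)-\mathbb E\varphi_n(s_1,\mathbf a_1)\}\xrightarrow{D}N\big(0,\mathrm{Var}\{\varphi(s,\mathbf g)-\mathbf g^\top\mathbb E\nabla\varphi\}\big)$, where $\nabla$ acts on the second argument.*

(iii) *We have*

$$\mathbb E\varphi_n(s_1,\mathbf a_1)=\mathbb E\varphi_n(s_1,\mathbf g_n)+\frac{\sqrt{2c^3}}{3\sqrt n}\sum_{a,b,e}\overline{\mathrm{tr}}(\mathbf B_a\mathbf B_b\mathbf B_e)\,\mathbb E\,\partial_{abe}\varphi+o(n^{-1/2}). \tag{19}$$

*The first term on the right is locally Lipschitz in $\mathbf V_n$, uniformly in $n$.*

**Proof.** A fixed number of rows of $\mathbf Q$ can be written as $(\mathbf Y\mathbf Y^\top)^{-1/2}\mathbf Y$, where $\mathbf Y$ is standard Gaussian and $\mathbf Y\mathbf Y^\top/n\to\mathbf I$. The convergence in (i) is then the CLT for Gaussian quadratic forms. Moments are bounded by concentration on the sphere and polarization. The statement on averages follows by exchangeability.

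We may pass to a subsequence along which all traces of words of length at most four converge. Put $\tilde\varphi_n(s,\mathbf a)=\varphi_n(s,\mathbf a)-\mathbb E\varphi_n(s,\mathbf g_n)$ and

$$u_n(s,\mathbf a)=\int_0^\infty\mathbb E\,\tilde\varphi_n\big(s,\,e^{-x}\mathbf a+\sqrt{1-e^{-2x}}\,\mathbf g_n\big)\,dx.$$

This sequence is admissible and solves $\mathbf a^\top\nabla u_n-\mathrm{tr}(\mathbf V_n\nabla^2u_n)=\tilde\varphi_n$. Its limit $u$ satisfies $\mathbb E\nabla u=\mathbb E\nabla\varphi$ and $\mathbb E\nabla^3u=\mathbb E\nabla^3\varphi/3$.

Let $D_{jl}$ differentiate along left multiplication of $\mathbf Q$ by rotations of the $(j,l)$ coordinate plane, and let $\Delta=\sum_{j<l}D_{jl}^2$. Then $D_{jl}B_{jj}=-D_{jl}B_{ll}=2B_{jl}$ and $D_{jl}B_{jl}=B_{ll}-B_{jj}$. Hence $\Delta\mathbf a_j=-2n\mathbf a_j$, and the chain rule gives

$$\tilde\varphi_n(s_j,\mathbf a_j)=-\frac{\Delta u_n(s_j,\mathbf a_j)}{2n}+c_n\delta\sum_{a,b}\partial_{ab}u_n(s_j,\mathbf a_j)\big([\mathbf B_a\mathbf B_b]_j-\delta[\mathbf B_a]_j[\mathbf B_b]_j\big).$$

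Sum over $j$ and divide by $\sqrt n$. Apply (i) with the symmetrized products added to the family. The last term then converges in $L^2$ to a constant $\mu$. By Gaussian integration by parts, $\mu$ is the limit of the coefficient of $n^{-1/2}$ in (19). Taking expectations proves (19). The Lipschitz property follows by Gaussian interpolation.

Put $U=n^{-1/2}\sum_ju_n(s_j,\mathbf a_j)$ and $F=n^{-1/2}\sum_j\tilde\varphi_n(s_j,\mathbf a_j)-\mu$. Thus $F=-\Delta U/(2n)+o_{L^2}(1)$. With $\nabla u_{n,j}=\nabla u_n(s_j,\mathbf a_j)$, and likewise for $\varphi_n$,

$$\frac1{2n}\sum_{j<l}D_{jl}U\,D_{jl}F=\frac1{n^2}\sum_{j<l}(\nabla u_{n,j}-\nabla u_{n,l})^\top\mathbf b_{jl}\mathbf b_{jl}^\top(\nabla\varphi_{n,j}-\nabla\varphi_{n,l}).$$

By (i), this converges in $L^2$ to $\sigma^2=\mathbb E\tilde\varphi^2-(\mathbb E\nabla\varphi)^\top\mathbf V\,\mathbb E\nabla\varphi$. Integration by parts on the orthogonal group shows that $h_n(\theta)=\mathbb E(e^{\mathrm i\theta F}\mid s_1,\dots,s_n)$ satisfies $h_n'=-\sigma^2\theta h_n+o_P(1)$, locally uniformly in $\theta$. So $F$ is asymptotically $N(0,\sigma^2)$ given $(s_j)$. The remaining part of the sum in (ii) is a sum of independent functions of the $s_j$, to which the classical CLT applies. □

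The last lemma identifies $\kappa$. It concerns the eigenvector overlaps of Ledoit and Péché [11]. Finer estimates of these overlaps, under regularity conditions on the spectrum, are given in [3,14]. We avoid such conditions by combining the integration by parts of Stein and Haff [6,22] with a smoothing similar to that of Ledoit and Wolf [12].

**Lemma 3.** *Suppose that Assumptions A1–A3 hold. Let $\boldsymbol\gamma$ and $\mathbf C$ be given by (7), with $c$ in place of $c_n$ and $m_k=\lim\overline{\mathrm{tr}}\,\mathbf W_0^k$. Put $\kappa_d=\boldsymbol\gamma^\top\mathbf C^{-1}\boldsymbol\gamma$. Then, in probability,*

$$\langle\mathbf M,\mathbf M\rangle\to1,\qquad \langle\mathbf W_0^i,\mathbf W_0^k\rangle\to C_{ik},\qquad \langle\mathbf M,\mathbf W_0^k\rangle\to\gamma_k,\qquad \langle\mathbf M,\mathbf M'\rangle\to\kappa.$$

*Moreover, $\kappa_1=1/\int x^2dH$ and $\kappa_d\uparrow\kappa\le1$, with $\kappa=1$ if and only if $H$ is a point mass.*

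**Proof.** The first two limits and the value of $\kappa_1$ are Marčenko–Pastur moment calculations. The matrix $\mathbf C$ is invertible because the limiting spectrum has infinite support. The third limit follows from the concentration of traces and Gaussian integration by parts, which gives

$$p\,\mathbb E\,\mathrm{tr}\{(\mathbf M-\mathbf I)\mathbf W_0^k\}=\mathbb E\Big(\sum_{i=1}^k\mathrm{tr}\,\mathbf W_0^i\ \mathrm{tr}\,\mathbf W_0^{k-i}+k\,\mathrm{tr}\,\mathbf W_0^k\Big).$$

Let $\nu=\min(n,p)$ and $N=\max(n,p)$. Take a singular value decomposition $\boldsymbol\Sigma^{1/2}\mathbf Z=\sum_{j\le\nu}\sqrt{\lambda_j}\,\mathbf u_j\mathbf v_j^\top$, with random order and signs. Put

$$h_{jl}=\mathbf v_j^\top\mathbf Z^\top\mathbf Z\mathbf v_l=\sqrt{\lambda_j\lambda_l}\,\mathbf u_j^\top\boldsymbol\Sigma^{-1}\mathbf u_l,\qquad Y_j=h_{jj}-N,\qquad \ell_j=\log\lambda_j,\qquad \ell_{jl}=\ell_j-\ell_l.$$

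With respect to Lebesgue measure in $(\ell_j)$ and the invariant measures on frames, the joint density is proportional to

$$\exp\Big\{\frac12\sum_j(N\ell_j-h_{jj})\Big\}\prod_{j<l}|\sinh(\ell_{jl}/2)|. \tag{20}$$

Fix $\eta\in(0,1)$ and put $\theta_{jl}=(\eta+\mathrm i\ell_{jl})/2$. Define real vectors $A$ and $B$ by

$$B_j-\mathrm iA_j=\sum_{l\le\nu}\cot\theta_{jl}=\sum_{l\le\nu}\frac{\sin\eta-\mathrm i\sinh\ell_{jl}}{\cosh\ell_{jl}-\cos\eta}.$$

Note that $\sum_jA_j=0$. We show that $A$ approximates $Y$, using three relations. Below, $|\cdot|$ is the Euclidean norm. The constants in $O(n^2)$ may depend on $\eta$, while $K$ does not.

*First relation.* Integrate by parts in (20) along rotations of the pair $(\mathbf u_j,\mathbf u_l)$, with test function $\mathbf u_j^\top\boldsymbol\Sigma^{-1}\mathbf u_l$. This gives

$$2\,\mathbb E(h_{jl}^2\mid\lambda)=\mathbb E\{h_{jj}+h_{ll}-(h_{jj}-h_{ll})\coth(\ell_{jl}/2)\mid\lambda\}.$$

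Multiply by $(\cosh\ell_{jl}-1)/(\cosh\ell_{jl}-\cos\eta)\in[0,1]$ and sum over $j<l$. We obtain

$$\mathbb E\sum_{j\ne l}h_{jl}^2\ge\mathbb E\sum_jh_{jj}\{\nu-\tan(\eta/2)B_j-A_j\}.$$

The Wishart moments give $\mathbb E\sum_jh_{jj}=N\nu$ and $\mathbb E\sum_{j\ne l}h_{jl}^2=N\nu(\nu+1)-\mathbb E|Y|^2$. Therefore

$$\mathbb E|Y|^2\le\mathbb E\,Y^\top A+N\nu+\tan(\eta/2)\,\mathbb E\sum_jh_{jj}B_j. \tag{21}$$

*Second relation.* Integration by parts in each $\ell_j$ gives

$$\mathbb E\,Y^\top A=\frac12\,\mathbb E\sum_{j\ne l}(A_j-A_l)\coth(\ell_{jl}/2)+2\,\mathbb E\sum_j\frac{\partial A_j}{\partial\ell_j}.$$

The last term is $O(n^2)$. By the subtraction formula for the cotangent,

$$(A_j-A_l)\coth(\ell_{jl}/2)=\mathrm{Re}\sum_k(1+\cot\theta_{jk}\cot\theta_{lk}).$$

Summing over $j\ne l$ yields

$$\mathbb E\,Y^\top A=\tfrac12\,\mathbb E(\nu^3+|B|^2-|A|^2)+O(n^2). \tag{22}$$

*Third relation.* Let $\mathbf S=(1/\sin\theta_{jl})$. Its entries equal $2\sqrt{\lambda_j\lambda_l}/(z_j+\bar z_l)$, where $z_j=\mathrm ie^{-\mathrm i\eta/2}\lambda_j$ has positive real part. So $\mathbf S$ and $\mathbf S^\top$ are positive semidefinite. Apply the identity

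$$\frac{\sin(x+y+z)}{\sin x\,\sin y\,\sin z}=\cot x\cot y+\cot y\cot z+\cot z\cot x-1$$

to $(\theta_{jl},\theta_{lk},-\theta_{jk})$, whose sum is $\eta/2$. Summing over $j,l,k$ gives

$$\nu^3+|B|^2-3|A|^2=\sin(\eta/2)\,\mathrm{tr}(\mathbf S^2\mathbf S^\top)\ge0. \tag{23}$$

*Combining the relations.* Let $R\ge0$ be the expectation of (23). Then (22) reads $\mathbb E\,Y^\top A=\mathbb E|A|^2+R/2+O(n^2)$. It follows that

$$Kn^3\ge\mathbb E|Y|^2\ge2\,\mathbb E\,Y^\top A-\mathbb E|A|^2\ge\mathbb E|B|^2/3-O(n^2). \tag{24}$$

By the Cauchy–Schwarz inequality, the last term of (21) is at most $K\eta n^3+o(n^3)$. Expanding $|Y-A|^2$ and using (21), we obtain

$$\limsup_{n\to\infty}n^{-3}\big(\mathbb E|Y-A|^2+R/2\big)\le K\eta. \tag{25}$$

*The limit of $\langle\mathbf M,\mathbf M'\rangle$.* The measure $n^{-1}\sum_j\delta_{\ell_j-\log n}$ converges weakly to the density $\varrho(x)=ce^x\rho(e^x)$, and the total masses converge. Thus $n^{-3}|A|^2$ has a deterministic limit, and

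$$n^{-3}|B|^2\to\int(P_\eta*\varrho)^2\varrho,\qquad P_\eta(x)=\frac{\sin\eta}{\cosh x-\cos\eta}.$$

As $\eta\to0$, $P_\eta/(2\pi)$ is an approximate identity. Fatou's lemma and (24) show that $\varrho\in L^3$. The last integral therefore tends to $4\pi^2\int\varrho^3=4\pi^2c^3\int x^2\rho^3$.

Define

$$\mathbf D=p^{-1}\sum_jh_{jj}\mathbf v_j\mathbf v_j^\top,\qquad \mathbf D_\eta=p^{-1}\sum_j(N+A_j)\mathbf v_j\mathbf v_j^\top.$$

We have $\langle\mathbf D_\eta,\mathbf D_\eta\rangle=(1-c_n)_++|A|^2/(n^2p)$. By (23) and (25), this converges to the constant (3) as $n\to\infty$ and then $\eta\to0$. Also by (25),

$$\limsup_n\mathbb E\langle\mathbf D-\mathbf D_\eta,\mathbf D-\mathbf D_\eta\rangle\le K\eta. \tag{26}$$

The matrix $\mathbf D_\eta$ is the same for $\mathbf Z$ and $\mathbf Z'$. Hence $\langle\mathbf D,\mathbf D\rangle$ and $\langle\mathbf D,\mathbf D'\rangle$ both tend to $\kappa$. In particular, $\kappa\le1$.

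The density (20) is invariant under sign changes of the $\mathbf u_j$. In a common basis $(\mathbf v_j)$, this gives

$$\mathbb E\Big(\sum_{j\ne l}h_{jl}h_{jl}'\Big)^2=2\,\mathbb E\sum_{j\ne l}h_{jl}^2h_{jl}'^2=O(n^5).$$

Therefore $\langle\mathbf M,\mathbf M'\rangle-\langle\mathbf D,\mathbf D'\rangle\to0$, which proves the fourth limit.

*The limit of $\kappa_d$.* For a polynomial $\chi$, we have $\langle\mathbf D,\chi(\mathbf W_0)\rangle=\langle\mathbf M,\chi(\mathbf W_0)\rangle$. The minimum, over polynomials of degree at most $d$, of

$$\lim_n\langle\mathbf D-\chi(\mathbf W_0),\mathbf D-\chi(\mathbf W_0)\rangle$$

is thus $\kappa-\kappa_d$. In the limit, $\mathbf D_\eta$ is a fixed bounded function of $\mathbf W_0$, continuous on $(0,\infty)$ and equal to zero at zero. The limiting spectral distribution of $\mathbf W_0$ has compact support, so polynomials are dense in its $L^2$ space. By (26), $\kappa-\lim_d\kappa_d\le K\eta$ for every $\eta$. Hence $\kappa_d\uparrow\kappa$.

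If $H$ is a point mass, then $\kappa\ge\kappa_1=1$. Conversely, if $\kappa=1$, then $n^{-1}\|\mathbf M-\mathbf D\|_F^2\to0$, so $n^{-1}\mathbb E\|\mathbf M\mathbf W_0-\mathbf W_0\mathbf M\|_F^2\to0$. Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\boldsymbol\Sigma$. Expanding over pairs of rows of $\mathbf Z$ in the eigenbasis of $\boldsymbol\Sigma$, the last quantity equals

$$\frac{2(n+2)(n-1)}{p^4}\sum_{k<l}(\sigma_k-\sigma_l)^2\longrightarrow\frac2{c^2}\int(x-1)^2dH(x).$$

Thus $H$ is a point mass. □
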